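# High dimensional ℓ_p sections with vector coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

How large can a subspace $V\subseteq\mathbb R^n$ be if its normalized $\ell_p$ and $\ell_1$ norms are to agree, up to a factor $D$, when the coefficients come from an arbitrary normed space? For $p=2$ we show that the largest dimension is $n^{1-\Theta(1/D^2)}$, for every $D$ above an absolute constant and every $n$ that is large in terms of $D$. Thus Kashin's theorem fails for vector coefficients, while Kahane's inequality holds on subspaces of nearly linear dimension. For fixed $D$ the subspaces are constructed deterministically in polynomial time.

For each fixed $p>2$ we obtain constant distortion in polynomial dimension, and show that the scalar exponent $2/p$ is not attained at any fixed distortion. We do not determine the best exponent in this range. For fixed $1<p<2$ and $\epsilon>0$, we show that Karnin's construction, with a different inner matrix, gives dimension $(1-\epsilon)n$ and constant distortion for all normed spaces at once.

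## 1 Introduction

Two classical theorems produce function spaces on which different $L_p$ norms are equivalent. Kashin [Kas77] and Figiel, Lindenstrauss and Milman [FLM77] showed that the normalized $\ell_2$ and $\ell_1$ norms are equivalent on a random subspace of $\mathbb R^n$ of proportional dimension. Khintchine's inequality gives the same equivalence on the span of the Rademacher functions, whose dimension is only $\log n$.

The smaller space has a remarkable extra property. By Kahane's inequality [Kah64], the equivalence persists when the coefficients are vectors in any normed space, with a constant that does not depend on the space. Borell [Bor79] extended this to Walsh polynomials of bounded degree, which raises the dimension to $\mathrm{polylog}(n)$.

Much work has gone into explicit versions of Kashin's theorem; see [Ind07, GLR10]. Karnin [Kar11] showed that the problem becomes tractable when $\ell_2$ is replaced by $\ell_p$ for a fixed $p<2$. He imposes a constant size matrix on the blocks of two partitions of the coordinates. His passage from the blocks to the whole vector uses only the magnitudes of the entries, so it makes equally good sense when the entries are vectors.

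This suggests the question studied here. *Can sections of this kind satisfy Kahane's inequality? If they can, what happens at $p=2$, where the construction stops?*

The first answer is yes. At $p=2$, however, every subspace of proportional dimension fails, and we determine how much dimension must be given up. Table 1 compares the two settings.

**Table 1:** Largest dimension with $\ell_p/\ell_1$ distortion at most a large constant $D$, as $n\to\infty$.

| Range | Scalar coefficients | Vector coefficients (this paper) |
|---|---|---|
| $1<p<2$ | $\Theta(n)$, explicit [Kar11] | $\Theta(n)$, explicit |
| $p=2$ | $\Theta(n)$ [Kas77, FLM77] | $n^{1-\Theta(1/D^2)}$, explicit |
| $p>2$ | $\Theta(n^{2/p})$ [BDG+77, FLM77] | between $n^{1/(p-1)-O(D^{-p})}$ and $n^{2/p-\Omega(D^{-p})}$ |

The closest earlier results concern sparse matrices. Guruswami, Manohar and Mosheiff [GMM22] proved that kernels of random sparse matrices are good $\ell_p$ sections for $p<2$ and poor ones for $p=2$. Their positive argument rests on expansion and the triangle inequality, so we regard non-constructive existence in the first row as implicit in their work.

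Dimakis, Smarandache and Vontobel [DSV12] relate the magnitudes of kernel vectors to pseudo-codewords. For these, Koetter and Vontobel [KV03] had found an $\ell_2$ obstruction in regular LDPC codes. Both negative results apply to particular classes of matrices, whereas ours applies to all subspaces. For $p\ge2$ we know of no earlier subspace of polynomial dimension that satisfies Kahane's inequality with a bounded constant.

### 1.1 Definitions and results

Norms are normalized throughout. For a real normed space $X$ and $f\in X^n$, write $|f|(i)=\|f(i)\|_X$ and
$$\|f\|_p=\Big(\frac1n\sum_{i=1}^n|f|(i)^p\Big)^{1/p}.$$
For a subspace $V\subseteq\mathbb R^n$, let $V\otimes X$ consist of the finite sums $\sum_a v_ax_a$ with $v_a\in V$ and $x_a\in X$.

**Definition 1.1.** The *vector distortion* of $V$ is
$$\Delta_p^*(V)=\sup_X\ \sup_{0\ne f\in V\otimes X}\frac{\|f\|_p}{\|f\|_1}.$$

Random subspaces do badly by this measure. Let $P$ be the orthogonal projection onto a uniformly random subspace of dimension $m\ge n^{\Omega(1)}$. With high probability, the diagonal entries of $(n/m)P$ lie in $[1/2,2]$ and the others have absolute value at most $\tau=O(\sqrt{\log n/m})$. Regard $\lceil\tau n\rceil$ of its columns as one $\ell_\infty$-valued vector. This vector shows that the vector distortion is $\Omega(\tau^{1/p-1})$, a power of $n$ for every $p>1$.

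Our main result is the following construction.

**Theorem 1.2.** *Fix $2\le p<\infty$ and $0<\delta<1/(2p-3)$. For all sufficiently large $n$, a deterministic algorithm constructs in time $\mathrm{poly}(n)$ a subspace $V\subseteq\mathbb R^n$ with*
$$\dim V\ge n^{1/(2p-3)-\delta},\qquad \Delta_p^*(V)\le C_p\,\delta^{-1/p}.$$
*Here $C_p$ depends only on $p$. If only existence is required, $2p-3$ may be replaced by $p-1$ in both places.*

In the other direction, a single uniformly convex coefficient space already forces a polynomial loss.

**Theorem 1.3.** *Let $2\le p<q<\infty$ and $D\ge1$. If $V\subseteq\mathbb R^n$ satisfies $\|f\|_p\le D\|f\|_1$ for all $f\in V\otimes\ell_q$, then*
$$\dim V\le C D^2\,n^{2/p-c/D^p},$$
*where $c,C>0$ depend only on $p$ and $q$.*

The condition $q>p$ is needed. For $1\le q\le p$, two applications of Minkowski's inequality show that the $\ell_q$-valued distortion equals the scalar one.

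At $p=2$ the two theorems match.

**Corollary 1.4.** *There are absolute constants $c,C,D_0>0$ such that, for $D\ge D_0$ and $n\ge n_0(D)$,*
$$n^{1-C/D^2}\ \le\ \max\{\dim V: V\subseteq\mathbb R^n,\ \Delta_2^*(V)\le D\}\ \le\ n^{1-c/D^2}.$$

Below $2$ there is no loss.

**Theorem 1.5.** *Fix $1<p<2$ and $0<\epsilon<1$. For all sufficiently large $n$, a deterministic algorithm constructs in time $\mathrm{poly}(n)$ a zero-one matrix $A$ with $n$ columns and at most $\epsilon n$ rows, such that $\Delta_p^*(\mathrm{Ker}\,A)=O_{p,\epsilon}(1)$. Each row and column of $A$ has $O_{p,\epsilon}(1)$ nonzero entries.*

### 1.2 Application to joint sparse recovery

The connection between sections and compressed sensing in [KT07, Kar11] carries over to vector entries. One matrix then serves signals whose entries have any dimension and are measured in any norm.

**Corollary 1.6.** *Let $A$ be as in Theorem 1.5, let $D=\Delta_p^*(\mathrm{Ker}\,A)$, and let $1\le s\le(4D)^{-p/(p-1)}n$ be an integer. Suppose that $u,u'\in X^n$ satisfy $Au'=Au$ and $\|u'\|_1\le\|u\|_1$. Then*
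$$\Big(\sum_i\|u(i)-u'(i)\|_X^p\Big)^{1/p}\le s^{1/p-1}\min_{|S|=s}\sum_{i\notin S}\|u(i)\|_X .$$

### 1.3 Our techniques

Sums in a general normed space offer no cancellation that we can rely on. We therefore use sums in which one term dominates. A *splitter* is a family of sets of about $k$ coordinates in which, on average, the largest entry dominates the sum, up to an error controlled by the $\ell_1$ norm. Comparing the largest term with the rest is the method of [BGI+08], extended to $\ell_q$ in [AGR15, GMM22].

Splitters for the exponent $q$ exist with about $k^{q-2}n$ sets. For $q<2$ this is fewer than $n$, and we take a kernel. For $q\ge2$ it is more than $n$, and we take an image. The construction then has three stages.

First we apply a sequence of splitters and keep all the intermediate vectors. Each step roughly preserves the $\ell_q$ mass while lowering its height, until some vector has a large $\ell_1$ norm. Gradual spreading also underlies [Ind07, GLR10]. Starting from $\mathbb R^m$, one such round gives distortion $2^{O(\sqrt{\log m})}$.

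Next we trade exponent for distortion. If the distortion at $q+\gamma$ is $D$, little spreading remains to be done at $q$, and a new round gives $2^{O(\sqrt{\gamma^{-1}\log D})}$. Repeating this with a summable sequence of losses $\gamma$ brings the distortion down to a large constant.

Finally we form weighted Rademacher sums along expander walks. The weights $j^{-1/\alpha}$ have the form used in Pisier's embedding [Pis83], but here $\alpha>2$. The stopping time argument of Hoffmann-Jørgensen [HJ74] survives the dependence in the walk, and reduces the constant to $O(\delta^{-1/p})$.

For Theorem 1.3 we test the subspace with stable random variables, a device familiar from [Ros73], and combine this with the usual trace estimate for the dimension.

### 1.4 Organization

Section 2 collects the tools we quote. Section 3 introduces flat subspaces and splitters. Section 4 obtains constant distortion, and Section 5 improves the constant and proves Theorem 1.2. Sections 6 and 7 prove Theorems 1.3 and 1.5. The splitters are built in Appendix A, and Corollary 1.6 is proved in Appendix B.

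## 2 Preliminaries

Logarithms are to base $2$, and $a\wedge b=\min(a,b)$. A real matrix $T$ acts on $X^n$, and $T(V\otimes X)=(TV)\otimes X$. The quantity $\Delta_p^*(V)$ is nondecreasing in $p$.

*Padding* a vector with zeros from length $n$ to length $n'$ multiplies its $\ell_p$ norm by $(n/n')^{1/p}$. To *stretch* it to length $N\ge n$, repeat every coordinate $\lfloor N/n\rfloor$ times and then pad. Stretching multiplies each norm $\|\cdot\|_p$, $p\ge1$, by a factor in $[1/2,1]$.

### 2.1 Expander graphs

Let $J$ denote the operator that replaces a vector by its average.

**Lemma 2.1** ([LPS88]). *There is an absolute constant $C_0$ with the following property. Given integers $d_0\ge2$ and $n\ge C_0d_0^3$, one can construct in time $\mathrm{poly}(n)$ a nonnegative integer matrix $H$ of order $n'\in[n,C_0n]$, with all row and column sums equal to some $d\in[d_0,C_0d_0]$, such that*
$$\|H/d-J\|_{2\to2}\le2/\sqrt d.$$
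*The degree $d$ depends only on $d_0$.*

To obtain this form, take the least primes $a,b\equiv1\pmod4$ with $a\ge d_0$ and $b(b^2-1)/2\ge n$. Use the adjacency matrix of the corresponding $(a+1)$-regular Ramanujan graph, or its biadjacency matrix if it is bipartite.

Let $i_1,\dots,i_k$ be a walk with uniform start and transition matrix $W=H/d$, and put $\lambda=2/\sqrt d$. If the event $U$ depends only on $i_1,\dots,i_j$ and the event $U'$ depends only on $i_{j+1},\dots,i_k$, then
$$\Pr[U\cap U']\le\Pr[U]\Pr[U']+\lambda\sqrt{\Pr[U]\Pr[U']}.\tag{1}$$
Indeed, the left side is the normalized inner product $\langle u,Wu'\rangle$, where $u=\Pr[U\mid i_j]$ and $u'=\Pr[U'\mid i_{j+1}]$ take values in $[0,1]$.

### 2.2 Sums of independent vectors

We use two inequalities from [LT91, Theorems 4.7 and 6.20]. They hold in every normed space, for $2\le p<\infty$, with constants depending only on $p$. Kahane's inequality states that, for independent uniform signs $\varepsilon_i$,
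$$\Big(\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|^p\Big)^{1/p}\le C_p\,\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|.\tag{2}$$
Hoffmann-Jørgensen's inequality states that, for independent symmetric random vectors $Y_i$ with finite $p$-th moments,
$$\Big(\mathbb E\Big\|\sum_iY_i\Big\|^p\Big)^{1/p}\le C_p\Big(\mathbb E\Big\|\sum_iY_i\Big\|+\big(\mathbb E\max_i\|Y_i\|^p\big)^{1/p}\Big).\tag{3}$$

## 3 Flat Subspaces and Splitters

The following notion measures how much spreading a subspace still needs.

**Definition 3.1.** A subspace $V$ is *$(q,L)$-flat* if, for every $X$ and every $f\in V\otimes X$,
$$\big\||f|\wedge h\big\|_q\ge\tfrac12\|f\|_q,\qquad\text{where }h=2^{L/q}\|f\|_q.$$

**Lemma 3.2.** *Let $1\le q<r$.*

- *The space $\mathbb R^m$ is $(q,L)$-flat for all $L\ge\log m$.*
- *If $\Delta_r^*(V)\le D$, then $V$ is $(q,L)$-flat for all $L\ge qr\log(2D)/(r-q)$.*

*Proof.* The first claim follows from $\|f\|_\infty\le m^{1/q}\|f\|_q$. For the second, put $g=|f|$ and assume $\|g\|_q=1$. Then $\|g\|_r\le D\|g\|_1\le D$, so
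$$\|g\mathbf 1_{g>h}\|_q^q\le D^rh^{q-r}\le2^{-r}\le2^{-q}.$$
The triangle inequality finishes the proof. □

A *regular family* on $[n]$ is a finite list $\mathcal R$ of multisets in which every element of $[n]$ has the same positive total number of occurrences. Let $k$ be the average size of its members. For $g\ge0$ and $R\in\mathcal R$, define
$$M_g(R)=\max_{i\in R}g(i),\qquad \mathrm{ex}_g(R)=\sum_{i\in R}g(i)-M_g(R).$$
Sums count multiplicity, and both quantities vanish if $R$ is empty.

**Definition 3.3.** A regular family is a *$(q,B)$-splitter* if every $g\ge0$ satisfies
$$k^{-1/q}\|\mathrm{ex}_g\|_q\le\tfrac14\|g\|_q+B\|g\|_1.$$

This condition involves only nonnegative scalars, but it controls sums in every normed space.

**Lemma 3.4.** *Let $\mathcal R$ be a $(q,B)$-splitter, $q\ge1$, and set $Gf(R)=\sum_{i\in R}f(i)$. For all $f\in X^n$ and $0<h\le\infty$,*
$$k^{-1/q}\|Gf\|_q\le2\|f\|_q+B\|f\|_1,\tag{4}$$
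$$k^{-1/q}\big\||Gf|\wedge h\big\|_q\ge\tfrac12\big\||f|\wedge h\big\|_q-2B\|f\|_1.\tag{5}$$
*In particular, $\Delta_q^*(\mathrm{Ker}\,G)\le4B$.*

*Proof.* For $g\ge0$, the average of $\sum_{i\in R}g(i)^q$ over $R$ is $k\|g\|_q^q$. The $q$-th root of this sum lies between $M_g(R)$ and $M_g(R)+\mathrm{ex}_g(R)$. Hence
$$\|M_g\|_q\le k^{1/q}\|g\|_q\le\|M_g\|_q+\|\mathrm{ex}_g\|_q.\tag{6}$$
Since $|Gf|\le M_{|f|}+\mathrm{ex}_{|f|}$, this gives (4).

Now take $g=|f|\wedge h$. We claim that
$$M_g\le(|Gf|\wedge h)+\mathrm{ex}_g.$$
If two entries in $R$ have norm at least $h$, then $\mathrm{ex}_g(R)\ge h\ge M_g(R)$. Otherwise $\mathrm{ex}_g(R)=\mathrm{ex}_{|f|}(R)$, and the claim follows from $|Gf|\ge M_{|f|}-\mathrm{ex}_{|f|}$.

Together with (6), the claim gives $k^{1/q}\|g\|_q\le\||Gf|\wedge h\|_q+2\|\mathrm{ex}_g\|_q$, which proves (5). For the last assertion take $h=\infty$. □

The next theorem is proved in Appendix A. From here on, $\beta=1$ refers to the probabilistic construction and $\beta=2$ to the explicit one.

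**Theorem 3.5.** *For every $\bar q\ge2$ there is $K=K(\bar q)\ge2$ with the following property. Let $2\le q\le\bar q$ and $\beta\in\{1,2\}$, and let $\kappa\ge2$ and $n\ge\kappa^K$ be integers. There is a $(q,\kappa^K)$-splitter $\mathcal R$ on some $n'\in[n,Kn]$ points, with average size $k\ge\kappa$ and*
$$n\le|\mathcal R|\le K\log^2(2\kappa)\,\kappa^{\beta(q-2)}\,n.$$
*For $\beta=2$ it can be constructed deterministically in time $\mathrm{poly}(n)$.*

## 4 The Construction

### 4.1 One round

**Lemma 4.1.** *For every $\bar q\ge2$ there is $C_1=C_1(\bar q)$ with the following property. Let $2\le q\le\bar q$ and $\beta\in\{1,2\}$, and let $t\ge1$ and $n\ge2^{C_1t}$ be integers. There is an injective linear map $T:\mathbb R^n\to\mathbb R^N$, with*
$$n\le N\le n\,2^{\beta(q-2)t^2+C_1t\log(2t)},$$
*such that $\Delta_q^*(TV)\le2^{C_1t}$ for every $(q,t^2)$-flat subspace $V\subseteq\mathbb R^n$. For $\beta=2$, the map has a rational matrix computable in time $\mathrm{poly}(N)$.*

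*Proof.* Take $K$ from Theorem 3.5, and set
$$\kappa=\lceil(16K)^{\bar q}\rceil2^t,\qquad B=\kappa^K.$$
For large enough $C_1$ we have $n\ge\kappa^K$.

Starting with $f_0=f$, define $f_1,\dots,f_t$ as follows. Apply Theorem 3.5 to the length of $f_s$, obtaining a splitter with average size $k_s$ and summation operator $G_s$. Pad $f_s$ to the ground set of this splitter, calling the result $\bar f_s$, and put
$$f_{s+1}=\rho_s^{-1}G_s\bar f_s,$$
where $\rho_s$ is an integer in $[k_s^{1/q},2k_s^{1/q}]$. The lengths never decrease. Let $Tf$ be the concatenation of $f_0,\dots,f_t$, each stretched to the length of $f_t$.

This map is linear and injective. Its output length is at most
$$(t+1)\,n\,\big(K\log^2(2\kappa)\,\kappa^{\beta(q-2)}\big)^t,$$
which has the required form because $\log\kappa=t+O(1)$.

Fix $0\ne f\in V\otimes X$ and let $\mu=\max_{s\le t}\|f_s\|_1$. We first bound $\|f\|_q$ in terms of $\mu$. Define
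$$h_0=2^{t^2/q}\|f\|_q,\qquad h_{s+1}=h_s/\rho_s,\qquad y_s=\big\||f_s|\wedge h_s\big\|_q.$$
Padding increases no norm, and decreases each by a factor of at most $K$. Thus (5) gives $y_{s+1}\ge y_s/(4K)-B\mu$. Iterating, we get
$$y_0\le(4K)^t(y_t+2B\mu).$$
Flatness says that $y_0\ge\|f\|_q/2$. On the other hand,
$$y_t\le h_t\le2^{t^2/q}\kappa^{-t/q}\|f\|_q\le(16K)^{-t}\|f\|_q.$$
It follows that $\|f\|_q\le8(4K)^tB\mu$.

Next, (4) gives $\|f_{s+1}\|_q\le2\|f_s\|_q+B\mu$. Therefore
$$\|Tf\|_q\le\max_s\|f_s\|_q\le2^t(\|f\|_q+B\mu)\le9(8K)^tB\mu.$$
Since $\|Tf\|_1\ge\mu/(2t+2)$ and $B=2^{O(t)}$, the lemma follows. □

### 4.2 Repeating the round

**Proposition 4.2.** *Fix rationals $r\ge2$ and $0<\eta\le1$, and let $\beta\in\{1,2\}$. For all large $m$ there is an $m$-dimensional subspace $V\subseteq\mathbb R^N$ with*
$$N\le m^{1+\beta(r-2+2\eta)+o(1)},\qquad\Delta_r^*(V)=O_{r,\eta}(1).$$
*For $\beta=2$ it can be constructed deterministically in time $\mathrm{poly}(m)$.*

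*Proof.* Put $\bar q=r+2$ and $C_2=\bar q^{\,2}(C_1+1)$. By Lemma 3.2, whenever $2\le q<q+\gamma\le\bar q$ and $t\ge1$,
$$\Delta^*_{q+\gamma}(V)\le2^{C_1t}\quad\Longrightarrow\quad V\text{ is }(q,L)\text{-flat for all }L\ge C_2t/\gamma.\tag{7}$$

Begin by applying Lemma 4.1 to $\mathbb R^m$, with exponent $r+2\eta$ and parameter $t_*=\lceil\sqrt{\log m}\rceil$. The resulting subspace has length at most $m^{1+\beta(r-2+2\eta)+o(1)}$ and satisfies $\Delta^*_{r+2\eta}\le2^{C_1t_*}$.

For the remaining rounds set
$$\tau=\lceil4C_2/\eta\rceil,\qquad t_j=2^j\tau,\qquad q_j=r+\eta(1-2^{-j}).$$
Let $j_*$ be the least $j\ge0$ with $t_j^2\ge C_2t_*/\eta$. Since $r+2\eta-q_{j_*}\ge\eta$, the subspace we have is $(q_{j_*},t_{j_*}^2)$-flat by (7).

Now apply Lemma 4.1 with parameters $(q_j,t_j)$, for $j=j_*,j_*-1,\dots,0$ in turn. To see that this is allowed, note that round $j\ge1$ ends with $\Delta^*_{q_j}\le2^{C_1t_j}$, and that
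$$\frac{C_2t_j}{q_j-q_{j-1}}=\frac{4^jC_2\tau}{\eta}\le4^{j-1}\tau^2=t_{j-1}^2.$$
By (7), its output is $(q_{j-1},t_{j-1}^2)$-flat, as the next round requires. The last round gives $\Delta_r^*\le2^{C_1\tau}$.

For fixed $r$ and $\eta$ we have $\sum_{j\le j_*}t_j^2=O(\sqrt{\log m})$. These later rounds therefore multiply the length by only $m^{o(1)}$. Finally, every length is at least $m$ and every parameter $t$ is $O(\sqrt{\log m})$, so the condition $n\ge2^{C_1t}$ holds throughout when $m$ is large. □

## 5 Reducing the Distortion

The constant in Proposition 4.2 is exponential in $1/\eta$. We now replace it by a power of $1/\eta$, at the cost of a constant factor in the length.

**Lemma 5.1.** *Fix $p\ge2$, $0<\eta\le1$ and $D\ge1$. For all large $n$, one can construct in time $\mathrm{poly}(n)$ an injective linear map $T:\mathbb R^n\to\mathbb R^N$, with $N=O_{p,\eta,D}(n)$, such that*
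$$\Delta_{p+2\eta}^*(V)\le D\quad\Longrightarrow\quad\Delta_p^*(TV)\le C_p\,\eta^{-1/p}.$$
*The constant $C_p$ depends only on $p$.*

*Proof.* Put $\alpha=p+\eta$, $q=p+2\eta$ and $\theta=3^{-p}/4$. Choose an integer $k$ with $k^{\eta/\alpha}\ge(2C_0D)^q$. Take a graph from Lemma 2.1 whose degree $d$ is a constant large enough that $k\lambda\le\theta$. Pad all vectors to its $n'$ vertices. After padding, $\Delta_q^*(V)\le C_0D$.

Fix rational weights $w_j\in[j^{-1/\alpha},2j^{-1/\alpha}]$. The output has one coordinate for each walk $i_1,\dots,i_k$, counted with edge multiplicities, and each $\varepsilon\in\{-1,1\}^k$. Its value there is
$$Tf=\sum_{j=1}^k\varepsilon_jw_jf(i_j).$$
Thus $N=n'd^{k-1}2^k$. Averaging against $\varepsilon_1$ recovers $w_1f(i_1)$, so $T$ is injective.

Fix $f\in V\otimes X$, put $g=|f|$, and assume $\|g\|_\alpha=1$. For $I\subseteq[k]$, define the following functions of a random walk:
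$$Z(I)=\mathbb E_\varepsilon\Big\|\sum_{j\in I}\varepsilon_jw_jf(i_j)\Big\|,\qquad Z=Z([k]),\qquad M=\max_jw_jg(i_j).$$
The set function $Z(I)$ is subadditive, and it is monotone by Jensen's inequality. In particular $M\le Z$. Also $\|Tf\|_1=\|Z\|_1$, while $\|Tf\|_p\le C_p\|Z\|_p$ by (2). It therefore suffices to prove the three estimates below.

*First estimate: $\|Z\|_p=O_p(\|Z\|_1+\|M\|_p)$.*

Fix $u>0$ and write $\pi(u)=\Pr[Z>u]$. Let $U_j$ be the event that $j$ is the first index with $Z([j])>u$. Let $U_j'$ be the event that $Z([k]\setminus[j])>u$. Then $\sum_j\Pr[U_j]=\pi(u)$ and $\Pr[U_j']\le\pi(u)$.

Suppose that $Z>3u$ and $M\le u$. Some $U_j$ occurs, and for this $j$ we have $Z([j])\le2u$. By subadditivity, $U_j'$ occurs too. Hence (1) gives
$$\pi(3u)\le\Pr[M>u]+\pi(u)^2+k\lambda\,\pi(u).$$
For $u\ge\|Z\|_1/\theta$, Markov's inequality bounds the last two terms together by $2\theta\pi(u)$. Integrating against $pu^{p-1}\,du$, we obtain
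$$3^{-p}\|Z\|_p^p\le(\|Z\|_1/\theta)^p+\|M\|_p^p+2\theta\|Z\|_p^p.$$
The last term is half of the left side, which proves the estimate.

*Second estimate: $\|M\|_p^p\le2^p(1+p/\eta)$.*

Each $i_j$ is uniform, so
$$\Pr[M>u]\le\sum_{j\ge1}\Pr\big[(2g/u)^\alpha>j\big]\le(2/u)^\alpha.$$
Use this bound for $u\ge2$, the trivial bound for $u<2$, and integrate.

*Third estimate: $\|Z\|_1\ge1/4$.*

Let $Y$ count the indices $j\le k$ with $(2g(i_j))^\alpha\ge j$. Since $\|g\|_q\le C_0D\|g\|_1\le C_0D$, the choice of $k$ gives
$$\mathbb E\big[(2g)^\alpha\mathbf 1_{(2g)^\alpha>k}\big]\le k^{-\eta/\alpha}\,\mathbb E(2g)^q\le1.$$
Consequently
$$\mathbb EY=\mathbb E\big[k\wedge\lfloor(2g)^\alpha\rfloor\big]\ge2^\alpha-2\ge2.$$
By (1) and the Cauchy–Schwarz inequality,
$$\mathbb EY^2\le(\mathbb EY)^2+(1+k\lambda)\,\mathbb EY\le2(\mathbb EY)^2.$$
Thus $\Pr[Y\ge1]\ge(\mathbb EY)^2/\mathbb EY^2\ge1/2$. On this event $Z\ge M\ge1/2$, and the estimate follows. □

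*Proof of Theorem 1.2.* Let $a=1+\beta(p-2)$. This equals $2p-3$ for $\beta=2$ and $p-1$ for $\beta=1$. Choose rationals $\eta\in[\delta/40,\delta/20]$ and $r\in[p+2\eta,p+3\eta]$, and put $m=\lceil n^{1/a-\delta}\rceil$.

Apply Proposition 4.2 and then Lemma 5.1. The resulting subspace has dimension $m$ and satisfies $\Delta_p^*=O_p(\delta^{-1/p})$. Its length is at most
$$m^{a+5\beta\eta+o(1)}\le m^{a+\delta/2+o(1)}\le n^{1-\delta/2+o(1)}.$$
For large $n$ we can stretch it to length $n$, which at most doubles the distortion. □

## 6 The Upper Bound on the Dimension

For $0<a<1$, let $\zeta$ be the positive stable variable with $\mathbb Ee^{-u\zeta}=e^{-u^a}$. We use two standard facts. If $\zeta_i$ are independent copies and $c_i\ge0$, then $\sum_ic_i\zeta_i$ has the law of $(\sum_ic_i^a)^{1/a}\zeta$. For $0<s<a$,
$$\mathbb E\zeta^s=\frac{\Gamma(1-s/a)}{\Gamma(1-s)}.$$

*Proof of Theorem 1.3.* Assume $V\neq0$. Set $\alpha=p+c_0D^{-p}$, where $c_0=c_0(p,q)>0$ is small and in particular ensures $\alpha<\min(q,2p)$. Take $a=\alpha/q$, and put $\xi=\zeta^{1/q}$ and $\xi_i=\zeta_i^{1/q}$. The moment formula and the bound $\Gamma(x)\ge1/(2x)$ on $(0,1]$ give
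$$\mathbb E\xi\le2,\qquad \Lambda:=(\mathbb E\xi^p)^{1/p}\ge\big((\alpha-p)\,\Gamma(1-p/q)\big)^{-1/p}.$$
Choose $c_0$ small enough that $\Lambda\ge4C_pD$, where $C_p$ is the constant in (3).

Let $P$ be the orthogonal projection onto $V$, and define
$$f(j)=(\xi_iP_{ij})_{i\le n}\in\ell_q^n.$$
The rows of $P$ lie in $V$, so $f\in V\otimes\ell_q$. By stability, $|f|(j)$ has the law of $b(j)\,\xi$, where $b(j)=(\sum_i|P_{ij}|^\alpha)^{1/\alpha}$. Hence
$$(\mathbb E\|f\|_p^p)^{1/p}=\Lambda\|b\|_p,\qquad\mathbb E\|f\|_1\le2\|b\|_p.\tag{8}$$

Apply (3) in the space $(\ell_q^n)^n$, equipped with $\|\cdot\|_1$, to the vectors $Y_i=\varepsilon_i\xi_i\,(Pe_i)\otimes e_i$. The signs do not affect the norm of their sum, which is $\|f\|_1$. Moreover,
$$\max_i\|Y_i\|\le\Big(\sum_i\zeta_i\|Pe_i\|_1^q\Big)^{1/q}.$$
The right side has the law of $\sigma\xi$, where $\sigma=(\sum_i\|Pe_i\|_1^\alpha)^{1/\alpha}$. Combining (3), (8) and the hypothesis gives
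$$\Lambda\|b\|_p\le D\,(\mathbb E\|f\|_1^p)^{1/p}\le C_pD\,(2\|b\|_p+\Lambda\sigma).$$
By the choice of $c_0$, this implies $\|b\|_p\le2C_pD\sigma$.

Let $v(i)=P_{ii}$. Then $v\le b$ and $\|Pe_i\|_1\le\|Pe_i\|_2=(v(i)/n)^{1/2}$. Since $\alpha/2\le p$,
$$\|v\|_p\le2C_pD\,n^{1/\alpha-1/2}\|v\|_{\alpha/2}^{1/2}\le2C_pD\,n^{1/\alpha-1/2}\|v\|_p^{1/2}.$$
We conclude that
$$\dim V=n\|v\|_1\le n\|v\|_p\le4C_p^2D^2n^{2/\alpha}.$$
Finally, $2/p-2/\alpha\ge c_0p^{-2}D^{-p}$. □

Corollary 1.4 follows from Theorem 1.2 with $\delta$ a large constant times $D^{-2}$, and from Theorem 1.3 with $q=3$. For large $n$, the factor $CD^2$ is absorbed by halving $c$.

## 7 The Case p < 2

We keep the two-partition structure of [Kar11] and use a splitter as the inner matrix. The next lemma takes the place of the analysis of spreading permutations in that paper.

**Lemma 7.1.** *Let $1<p<q<\infty$ and $D\ge1$. Let $H$ be as in Lemma 2.1, with $d$ sufficiently large in terms of $p,q,D$, and view it as a $d$-regular bipartite multigraph. Suppose that $g\ge0$ is a function on the edges whose restriction $g_v$ to the edges at each vertex $v$ satisfies $\|g_v\|_q\le D\|g_v\|_1$. Then $\|g\|_p=O_{p,q,D}(\|g\|_1)$.*

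*Proof.* Let $a$ and $b$ be the averages of $g$ at the left and right vertices, respectively. Then $\|b\|_1=\|g\|_1$ and
$$\|a\|_p\le\|g\|_p\le D\|b\|_p.$$
Write $p',q'$ for the conjugate exponents, and set $s=p'/q'>1$, $\varphi=b^{(p-1)q'}$ and $W=H/d$. Apply Hölder's inequality first at each left vertex and then over all left vertices:
$$\|b\|_p^p=\mathbb E_{e=(u,v)}\big[g(e)\,b(v)^{p-1}\big]\le D\,\mathbb E_u\big[a(u)\,(W\varphi)(u)^{1/q'}\big]\le D^2\|b\|_p\|W\varphi\|_s^{1/q'}.$$
Since $\|\varphi\|_s=\|b\|_p^{(p-1)q'}$, it follows that
$$\|\varphi\|_s\le D^{2q'}\big(\|\varphi\|_1+\|W-J\|_{s\to s}\|\varphi\|_s\big).$$

The operator $W-J$ has norm at most $2$ on $\ell_1$ and $\ell_\infty$, and at most $2/\sqrt d$ on $\ell_2$. By the Riesz–Thorin theorem, its norm on $\ell_s$ is at most $D^{-2q'}/2$ for large $d$. Thus $\|\varphi\|_s\le2D^{2q'}\|\varphi\|_1$, that is, $\|b\|_p=O(\|b\|_{p/s})$.

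This implies $\|b\|_p=O(\|b\|_1)$. If $p/s\le1$ that is immediate. Otherwise use $\|b\|_{p/s}\le\|b\|_1^\vartheta\|b\|_p^{1-\vartheta}$ with the appropriate $\vartheta\in(0,1)$. □

*Proof of Theorem 1.5.* Deleting columns of a matrix does not increase the vector distortion of its kernel, because padding can only increase the ratio of the two norms.

Put $q=(p+2)/2$, and choose an integer $k\ge2$ with $6\cdot4^qk^{q-2}\le\epsilon/(4C_0)$. For $d\ge k$, take the splitter of Lemma A.1 on $k\lceil d/k\rceil$ points and keep $d$ columns of its summation matrix. The resulting zero-one matrix $A_0$ has at most $\epsilon d/(4C_0)$ rows. By Lemma 3.4, $\Delta_q^*(\mathrm{Ker}\,A_0)\le D$ for a constant $D$ independent of $d$.

Fix a degree $d\ge k$ from Lemma 2.1 that is large enough for Lemma 7.1. Then $A_0$ has constant size, and can be found by exhaustive search for partitions satisfying (9) below. Take a $d$-regular bipartite graph from Lemma 2.1 with between $n$ and $2C_0n$ edges. Impose $A_0$ on the edges at every vertex.

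The resulting matrix has at most $\epsilon n$ rows, and its row and column weights are bounded. If $f$ is an $X$-valued vector in its kernel, Lemma 7.1 applies to $|f|$. Keeping $n$ columns gives $A$. □

## A Construction of Splitters

### A.1 Random partitions

The following is a version of the expansion argument in [GMM22].

**Lemma A.1.** *Let $q\ge1$, let $k\ge2$ divide $n$, and put $w=\lceil2\cdot4^qk^{q-1}\rceil$. There are $w$ partitions of $[n]$ into blocks of size $k$ whose blocks form a $(q,64w^2k^3)$-splitter. It has $wn/k\le3\cdot4^qk^{q-2}n$ members.*

*Proof.* Put $\gamma=1/(64w^2k^2)$, and choose the partitions independently and uniformly. We first show that, with positive probability,
$$\sum_R(|R\cap S|-1)_+\le2|S|\qquad\text{whenever }|S|\le\gamma n.\tag{9}$$
Fix $S$ of size $1\le s\le\gamma n$, and reveal the positions of its elements one at a time in each partition. The left side of (9) counts the placements into a block that already meets $S$. Each of the $ws$ placements has conditional probability at most $2sk/n$ of doing so. The probability that some set of size $s$ fails is therefore at most
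$$\binom ns\binom{ws}{2s}\Big(\frac{2sk}n\Big)^{2s}\le\Big(\frac{e^3w^2k^2s}{n}\Big)^s\le3^{-s}.$$
These bounds sum to less than $1$. Fix partitions satisfying (9).

Given $g\ge0$, put $u=\|g\|_1/\gamma$ and $g'=(g-u)_+$. Then $\mathrm{ex}_g\le\mathrm{ex}_{g'}+ku$, and $g'$ has at most $\gamma n$ nonzero entries. Integrating (9) over the level sets of $\varphi=(g')^q$ gives
$$\sum_R\mathrm{ex}_\varphi(R)\le2\sum_i\varphi(i).$$
By Hölder's inequality, $\mathrm{ex}_{g'}^q\le k^{q-1}\mathrm{ex}_\varphi$. Dividing by the number $wn/k$ of blocks, we get
$$k^{-1}\|\mathrm{ex}_{g'}\|_q^q\le\frac{2k^{q-1}}w\|g\|_q^q\le4^{-q}\|g\|_q^q.$$
Since $ku=64w^2k^3\|g\|_1$, the lemma follows. □

Taking $k=\kappa$ and $\kappa\lceil n/\kappa\rceil$ points proves Theorem 3.5 for $\beta=1$. Note that $w\ge k$ when $q\ge2$, so there are at least $n$ blocks.

### A.2 An explicit family

We split the neighborhoods of a Ramanujan graph using polynomial evaluation, as in the matrices of [DeV07].

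*Proof of Theorem 3.5 for $\beta=2$.* Put $\ell=\lceil\log(C_0\kappa)\rceil+1$. Let $Q$ be a power of $2$ that is at least
$$4\cdot8^q\,\ell\,(2C_0\kappa)^{q-2}$$
and at most four times this number. Apply Lemma 2.1 with $d_0=\kappa Q$, which is allowed when $K$ is large. Put $k=d/Q$. Then $\kappa\le k\le C_0\kappa$ and $d\le Q^\ell$.

Regard row $v$ of $H$ as a list of $d$ slots, with $H_{vi}$ slots containing $i$. Order the polynomials of degree less than $\ell$ over $\mathbb F_Q$ lexicographically, with the constant term varying fastest. Label the slots by the first $d$ polynomials. For $x,y\in\mathbb F_Q$, let $R_{v,x,y}$ consist of the contents of the slots of $v$ whose label takes the value $y$ at $x$.

This family has $n'Q^2$ members, which is within the required bounds. Every point occurs $dQ$ times, so the average size is $k$. Polynomials that differ only in the constant term never agree, so each member has size at most $\lceil d/Q\rceil\le2k$.

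For nonnegative numbers $z_e$ with sum $z$ and maximum $z_*$,
$$(z-z_*)^2\le z^2-zz_*\le\sum_{e\ne e'}z_ez_{e'}.$$
Two distinct labels agree at fewer than $\ell$ points. Hence every $\varphi\ge0$ satisfies
$$\|\mathrm{ex}_\varphi\|_2^2\le\frac{\ell}{Q^2}\|H\varphi\|_2^2\le\frac{4\ell k}{Q}\|\varphi\|_2^2+\ell k^2\|\varphi\|_1^2.$$
The last step uses $\|H\varphi\|_2^2\le4d\|\varphi\|_2^2+d^2\|\varphi\|_1^2$, which follows from Lemma 2.1.

Now let $g\ge0$ and take $\varphi=g^{q/2}$. Hölder's inequality gives $\mathrm{ex}_g^q\le(2k)^{q-2}\mathrm{ex}_\varphi^2$. By the choice of $Q$,
$$k^{-1/q}\|\mathrm{ex}_g\|_q\le\tfrac18\|g\|_q+F\|g\|_{q/2},\qquad F=\big(\ell k(2k)^{q-2}\big)^{1/q}.$$
Moreover, $\|g\|_{q/2}\le\|g\|_1^{1/(q-1)}\|g\|_q^{(q-2)/(q-1)}$. Considering separately whether $\|g\|_q$ exceeds $(8F)^{q-1}\|g\|_1$ or not, we obtain
$$F\|g\|_{q/2}\le\tfrac18\|g\|_q+(8F)^{q-1}\|g\|_1.$$
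The family is thus a $(q,(8F)^{q-1})$-splitter, and $(8F)^{q-1}\le\kappa^K$ when $K=K(\bar q)$ is large enough. □

## B Proof of the Recovery Guarantee

We follow [KT07] and [Kar11, Appendix B].

*Proof of Corollary 1.6.* Let $S$ attain the minimum, and call the minimum $\sigma$. Put $g=|u-u'|$. Since $u-u'\in(\mathrm{Ker}\,A)\otimes X$, Hölder's inequality gives
$$\sum_{i\in S}g(i)\le D(s/n)^{1-1/p}\sum_ig(i)\le\frac14\sum_ig(i).$$
The triangle inequality and the assumption $\|u'\|_1\le\|u\|_1$ give
$$\sum_{i\notin S}g(i)\le\sum_{i\in S}g(i)+2\sigma.$$
Together these imply $\sum_ig(i)\le4\sigma$. Using the distortion bound once more,
$$\Big(\sum_ig(i)^p\Big)^{1/p}\le4Dn^{1/p-1}\sigma\le s^{1/p-1}\sigma.\qquad\square$$
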